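# SIMPLIFYING THE THEORY OF EARLY STOPPING: WHAT TO AVERAGE, WHEN TO THIN, AND HOW TO COUPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An evaluator of AI agents can save computation by skipping tasks or by abandoning runs at random, provided that it reweights what it observes. The main theorem on the ACES framework says exactly when the second option adds to the first: the ratio of remaining prediction error to remaining cost must sometimes fall below its initial value. The existing proof derives a Lagrange multiplier, establishes a Lagrangian inequality, and differentiates along a perturbation. Can these steps be avoided? We prove the full theorem by two direct comparisons. Necessity is one application of the Cauchy–Schwarz inequality. Sufficiency reduces to $(1-x)(1+x)<1$, and the same calculation gives the comparison with uniform sampling. We also derive the accompanying inference guarantee from the ordinary central limit theorem, with no martingale limit theory.

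## 1 INTRODUCTION

Running an agent on a benchmark is costly, and the result of a run can often be guessed before it ends. The ACES framework (Anonymous, 2026) uses such guesses to randomize both the start and the continuation of each run. Its central structural result, Proposition 2 of that paper, characterizes when early stopping beats the best policy that only selects tasks. Its other result, Proposition 1, justifies confidence intervals when the predictor and policy are refitted between batches.

The characterization contains no Lagrange multiplier, but every part of its original proof depends on one. A variational argument first produces a stationarity equation for the best task-selection policy. That equation then enters three separate arguments: a Lagrangian bound for necessity, differentiation under an expectation for sufficiency, and strict convexity for the comparison with uniform sampling.

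We show that the form of the best task-selection policy is never needed. Each of our comparisons is between two policies of exactly equal cost, so there is no need to price cost against variance. The contributions are as follows.

- **Necessity by averaging.** If the ratio never falls below its initial value, replacing any policy by its cost-weighted average cannot increase variance.
- **Both strict improvements by thinning.** One algebraic calculation shows that early stopping beats task selection and that task selection beats uniform sampling, under the respective conditions.
- **Inference by coupling.** The adaptive scores differ from i.i.d. scores by small orthogonal errors.

Both propositions are due to Anonymous (2026), and we keep their numbering and hypotheses. Appendix A identifies the ideas taken from earlier work. Appendix B gives complete proofs, including that of the variance formula.

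## 2 Problem setup: Evaluation with Randomized Stopping

A complete run $Z$ consists of a finite random length $T\ge1$, increasing histories $\mathcal H_0,\dots,\mathcal H_T$, stage costs $C_1,\dots,C_T\ge0$, and an outcome $Y\in\{0,1\}$. The history $\mathcal H_s$ reveals whether the run has ended by stage $s$. The target is $\mu=\mathbb E[Y]$.

A *predictor* gives values $p_s=p(\mathcal H_s)\in[0,1]$ for $s<T$, and we set $p_T=Y$. A *policy* gives the probability $Q_s=Q(\mathcal H_s)$ of reaching stage $s+1$. For a fixed $\epsilon>0$, the class $\mathcal Q_\epsilon$ consists of the policies with

$$1=Q_{-1}\ge Q_0\ge\dots\ge Q_{T-1}\ge\epsilon .$$

At stage $s$, a fresh coin continues the run with probability $Q_s/Q_{s-1}$. Let $R_s$ indicate that stage $s$ is reached. The score of the run and the expected cost of the policy are

$$\psi=p_0+\sum_{s<T}\frac{R_{s+1}}{Q_s}(p_{s+1}-p_s),\qquad K(Q)=\mathbb E\Big[\sum_{s<T}Q_sC_{s+1}\Big].\tag{1}$$

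A *task-selection policy* has $Q_s=q(\mathcal H_0)$ for all $0\le s<T$, so it finishes every run it starts. We denote it by $q$. As in the original theorem, *uniform sampling* is the case of constant $q$, with the same score.

The evaluator handles $n$ tasks in batches $\mathcal I_1,\dots,\mathcal I_W$ of predetermined sizes, which may depend on $n$. Batch $b$ uses a predictor $\widehat p_b$ and a policy $Q^{(b)}\in\mathcal Q_\epsilon$. These are fitted from historical data and the records of the $N_{b-1}$ tasks in earlier batches. A fully observed pilot batch is the case $Q^{(1)}\equiv1$. The evaluator reports

$$\widehat\mu_n=\frac1n\sum_{i=1}^n\psi_i,\qquad \widehat\sigma_n^2=\frac1{n-1}\sum_{i=1}^n(\psi_i-\widehat\mu_n)^2,$$

and estimates the variance of $\widehat\mu_n$ by $\widehat\sigma_n^2/n$.

## 3 Direct Comparisons: Averaging, Thinning, and Coupling

### 3.1 What to Average

Given any policy, average its probabilities $Q_s$ over the stages and possible trajectories of a task, using the stage costs as weights. The result is a task-selection policy of the same cost. If prediction error never shrinks proportionally faster than remaining cost, Cauchy–Schwarz shows that this average is at least as precise as the original policy.

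### 3.2 When to Thin

Suppose that at some stage the error-to-cost ratio can be at most $1-h$ times its initial value. Stop a fraction $h$ of the runs on which this happens. Using the same $h$ in both places is what makes the calculation short: if cost is multiplied by $1-x$, the policy-dependent part of the variance is multiplied by at most $1+x$. Dividing the starting probability by $1-x$ restores the cost and leaves a factor of at most $1-x^2$.

Task selection is itself thinning at stage zero, measured against the ratio for the whole population. The comparison with uniform sampling therefore needs no new calculation.

### 3.3 How to Couple

All stopping decisions for a run can be generated from one uniform random variable. We use that variable to score the run twice, once with the fitted models and once with their limits. The second scores are i.i.d., and the differences are orthogonal because both scores are conditionally unbiased.

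## 4 Theoretical Results

The inference guarantee uses the following two conditions.

**Assumption 1 (Independent runs).** The complete runs $Z_1,\dots,Z_n$ are i.i.d. They are independent of the historical data, the batch partition, and the auxiliary randomness used for fitting and stopping.

**Assumption 2 (Stable fits).** There are deterministic functions $p^*,Q^*$ such that, along every sequence of batches with $N_{b-1}\to\infty$ and for every $s$,

$$\widehat p_b(\mathcal H_s)\xrightarrow{p}p^*(\mathcal H_s),\qquad Q^{(b)}(\mathcal H_s)\xrightarrow{p}Q^*(\mathcal H_s)\qquad\text{on }\{s<T\}.\tag{2}$$

Here probability is over the fitted functions and an independent run. In addition, for every fixed $M$,

$$\pi_n(M):=\frac1n\sum_{b}|\mathcal I_b|\,\mathbf 1\{N_{b-1}<M\}\longrightarrow0.\tag{3}$$

The limits inherit the constraints on predictors and policies almost surely. Let $V_*$ be the variance of the score that they define.

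**Proposition 1 (Inference under adaptive evaluation).** *Under Assumption 1, $\mathbb E[\widehat\mu_n]=\mu$ and $\mathbb E[(\widehat\mu_n-\mu)^2]\le(n\epsilon)^{-1}\le(n\epsilon^2)^{-1}$. Under Assumptions 1 and 2,*

$$\sqrt n(\widehat\mu_n-\mu)\Rightarrow N(0,V_*),\qquad\widehat\sigma_n^2\xrightarrow{p}V_*.$$

*If also $V_*>0$, the coverage of $\widehat\mu_n\pm z_{1-\alpha/2}\widehat\sigma_n/\sqrt n$ tends to $1-\alpha$.*

For the main theorem, fix the predictor and write $V(Q)=\operatorname{Var}(\psi)$. With a fixed policy $Q$, the estimator has variance $V(Q)/n$. On $\{s<T\}$, the remaining error and remaining cost are

$$r_s=\mathbb E[(Y-p_s)^2\mid\mathcal H_s],\qquad k_s=\mathbb E\Big[\sum_{s\le t<T}C_{t+1}\,\Big|\,\mathcal H_s\Big].$$

Given a budget $\bar B$ per task, let $q^*$ minimize $V$ among task-selection policies with $K(q)\le\bar B$.

**Assumption 3 (Regularity and interior allocation).** Almost surely, $r_0>0$, and $0<k_s<\infty$ on $\{s<T\}$. Also $\mathbb E[k_0]<\infty$, $K(q^*)=\bar B$, and $\epsilon+\delta\le q^*\le1-\delta$ almost surely for some $\delta>0$.

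**Proposition 2 (When early stopping helps).** *Under Assumptions 1 and 3, the following hold.*

*(a) Some early-stopping policy $Q\in\mathcal Q_\epsilon$ has $K(Q)=K(q^*)$ and $V(Q)<V(q^*)$ if and only if*

$$\Pr\Big(s<T,\ \frac{r_s}{k_s}<\frac{r_0}{k_0}\Big)>0\quad\text{for some }s\ge1.\tag{4}$$

*(b) If (4) fails, then $q^*$ minimizes $V$ over all $Q\in\mathcal Q_\epsilon$ with $K(Q)\le\bar B$.*

*(c) If $r_0/k_0$ is not almost surely constant, then $q^*$ has strictly smaller variance than uniform sampling at cost $\bar B$.*

**Remark 1 (What the comparisons use).** Averaging does not use the interior condition, so (b) remains true when $q^*$ touches $\epsilon$ or $1$. Thinning does not use optimality. Under (4), it strictly improves every task-selection policy that is bounded away from $\epsilon$ and $1$, and Equation (10) gives an explicit lower bound on the gain.

## A CONNECTION TO EARLIER WORK

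**Randomly truncated sums.** The score (1) is a debiased telescoping sum of the kind studied by McLeish (2010) and Rhee and Glynn (2015). The moment calculation in Appendix B.1 is standard in that literature and is included for completeness.

**Allocation under a budget.** Using Cauchy–Schwarz in place of multipliers is a classical device in survey sampling (Stuart, 1954). Zrnic and Candès (2024) and Angelopoulos et al. (2025) derive optimal labeling probabilities for prediction-assisted estimation, with one decision per example. Our averaging step applies the classical device within each task, across the stages of its run.

**Stopping simulations early.** Random thinning with reweighting is known in Monte Carlo work as Russian roulette. Glasserman and Staum (2003) allocate effort among time horizons by a convex-hull construction. Prangle (2014) obtains state-dependent continuation probabilities from the ratio of a conditional second moment to the expected remaining time. These are close precedents for the criterion (4).

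**Inference after adaptive sampling.** The sequential analyses of Zrnic and Candès (2024) and Anonymous (2026) use the martingale central limit theorem. Representing decisions by uniform variables and comparing with a limiting nonadaptive experiment is an established alternative; see Li and Owen (2023). We apply it to stopped trajectories.

**Relation to the original proofs.** The only earlier proof of Proposition 2 known to us is that of Anonymous (2026). We retain its inverse-probability increments and exchange of sums. We also retain its idea of stopping on one event and spending the savings on the starting probability. Three things are new here: the comparison of a policy with its own average, the matching of the thinning rate to the gap in the ratio, and the treatment of (c) as thinning at stage zero. Together they remove the stationarity equation, the Lagrangian bound, all derivatives, and the strict-convexity argument. For Proposition 1, we retain the split into early and late batches, and the saving lies mainly in the more elementary limit theorem. The bound $(n\epsilon)^{-1}$ is already implicit in the original variance calculation.

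## B PROOFS OF THE MAIN RESULTS

### B.1 Moments of the Score

For a policy $Q$, put $w_0=1/Q_0$ and $w_s=1/Q_s-1/Q_{s-1}\ge0$ for $1\le s<T$. Since $\sum_{s\le t}w_s=1/Q_t$, any numbers $a_t$ and any $m\le T$ satisfy

$$\sum_{t<m}\frac{a_t}{Q_t}=\sum_{s<m}w_s\sum_{s\le t<m}a_t.\tag{5}$$

**Lemma 1.** *For a fixed predictor and $Q\in\mathcal Q_\epsilon$, we have $|\psi|\le1+1/\epsilon$, $\mathbb E[\psi\mid Z]=Y$, and*

$$\operatorname{Var}(\psi)=\operatorname{Var}(Y)+\mathbb E\Big[\sum_{s<T}w_s(Y-p_s)^2-(Y-p_0)^2\Big]\le\frac1\epsilon.\tag{6}$$

*Proof.* Let $d_s=p_{s+1}-p_s$. If $m$ is the last stage reached, (5) gives $\psi-p_0=\sum_{s<m}w_s(p_m-p_s)$, which is at most $1/\epsilon$ in absolute value.

For $s\le t$ we have $R_{s+1}R_{t+1}=R_{t+1}$, and $\mathbb E[R_{t+1}\mid Z]=Q_t$. Hence $\mathbb E[\psi\mid Z]=p_0+\sum_{s<T}d_s=Y$, and

$$\mathbb E[(\psi-p_0)^2\mid Z]=\sum_{s<T}\frac{d_s^2+2d_s(Y-p_{s+1})}{Q_s}=\sum_{s<T}\frac{(Y-p_s)^2-(Y-p_{s+1})^2}{Q_s}=\sum_{s<T}w_s(Y-p_s)^2,$$

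using (5) in the last step. The law of total variance gives the equality in (6). The bound holds because $\operatorname{Var}(Y)\le1$ and the coefficients $w_0-1,w_1,w_2,\dots$ are nonnegative with sum at most $1/\epsilon-1$. □

### B.2 Proof of Proposition 1

Number the tasks in batch order. We may generate the decisions as $R_{i,s+1}=\mathbf 1\{U_i\le Q^{(b)}(\mathcal H_{i,s})\}$, with independent uniform variables $U_i$ on $[0,1]$. This preserves the conditional law of the last stage reached, and hence the law of the experiment.

Let $\mathcal F_{i-1}$ be generated by the historical data, the partition, the fitting randomness, and the pairs $(Z_j,U_j)$ with $j<i$. It determines the models used for task $i$ and is independent of $(Z_i,U_i)$. By Lemma 1, given $\mathcal F_{i-1}$, the variable $\psi_i-\mu$ has mean zero and variance at most $1/\epsilon$. These variables are therefore orthogonal, which proves the first two claims.

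Let $\psi_i^*$ be the score of $(Z_i,U_i)$ under $(p^*,Q^*)$. These scores are i.i.d. with mean $\mu$ and variance $V_*$. The differences $\Delta_i=\psi_i-\psi_i^*$ are bounded by $4/\epsilon$ and have mean zero given $\mathcal F_{i-1}$, so they too are orthogonal.

We claim that $\mathbb E[\Delta_i^2]\to0$ along any sequence of tasks whose batches have $N_{b-1}\to\infty$. To compute these expectations, we may evaluate all the fitted models on one independent pair $(Z,U)$. Every subsequence has a further subsequence on which (2) holds almost surely for all $s$. Almost surely, $T$ is finite and $U\ne Q^*(\mathcal H_s)$ for all $s<T$, so the finite sum defining the score converges term by term. Bounded convergence proves the claim.

Thus $\eta(M)$, the supremum of $\mathbb E[\Delta_i^2]$ over all $n$ and all tasks with $N_{b-1}\ge M$, tends to zero as $M\to\infty$. Orthogonality gives

$$\mathbb E\Big[\Big(\frac1{\sqrt n}\sum_i\Delta_i\Big)^2\Big]=\frac1n\sum_i\mathbb E[\Delta_i^2]\le\eta(M)+\frac{16}{\epsilon^2}\pi_n(M).\tag{7}$$

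Letting $n\to\infty$ and then $M\to\infty$ shows that the left side tends to zero. The ordinary central limit theorem for the $\psi_i^*$ now gives the normal limit.

By the triangle inequality, $\widehat\sigma_n$ differs from the sample standard deviation of the $\psi_i^*$ by at most $\{\sum_i\Delta_i^2/(n-1)\}^{1/2}$. This tends to zero in probability by (7). The law of large numbers gives $\widehat\sigma_n^2\xrightarrow{p}V_*$, and coverage follows from Slutsky's theorem. □

### B.3 Proof of Proposition 2

By (6) and conditioning on $\mathcal H_s$, the variance $V(Q)$ differs by a policy-independent constant from

$$L(Q)=\mathbb E\Big[\sum_{s<T}w_sr_s\Big]\le\frac1\epsilon.$$

A task-selection policy has $L(q)=\mathbb E[r_0/q]$ and $K(q)=\mathbb E[qk_0]$.

**Averaging.** Suppose (4) fails, so that $r_s\ge(r_0/k_0)k_s$ almost surely for all $s<T$. Given $Q\in\mathcal Q_\epsilon$, define

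$$q=\frac1{k_0}\,\mathbb E\Big[\sum_{t<T}Q_tC_{t+1}\,\Big|\,\mathcal H_0\Big]\in[\epsilon,1].$$

Then $K(q)=K(Q)$, and Cauchy–Schwarz gives $k_0^2\le qk_0\,\mathbb E[\sum_{t<T}C_{t+1}/Q_t\mid\mathcal H_0]$. Therefore

$$L(Q)\ge\mathbb E\Big[\frac{r_0}{k_0}\sum_{s<T}w_sk_s\Big]=\mathbb E\Big[\frac{r_0}{k_0}\sum_{t<T}\frac{C_{t+1}}{Q_t}\Big]\ge\mathbb E\Big[\frac{r_0}{q}\Big]=L(q).\tag{8}$$

The first equality is the tower property followed by (5), with all terms nonnegative. If $K(Q)\le\bar B$, then $L(q)\ge L(q^*)$ by the definition of $q^*$. This proves (b) and the necessity in (a).

**Thinning.** The two remaining claims are instances of one construction. Choose a $\sigma$-field $\mathcal G$, a policy $q$, and a stage $s$ as follows.

| Claim | $\mathcal G$ | $q$ | $s$ |
|---|---|---|---|
| Sufficiency in (a) | $\sigma(\mathcal H_0)$ | $q^*$ | a stage satisfying (4) |
| (c) | trivial | $\bar B/\mathbb E[k_0]$ | $0$ |

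Put $\bar r=\mathbb E[r_0\mid\mathcal G]$ and $\bar k=\mathbb E[k_0\mid\mathcal G]$. In both cases, $q$ is $\mathcal G$-measurable, lies in $[\epsilon+\delta,1-\delta]$, and costs $\bar B$. Moreover, $r_s/k_s<\bar r/\bar k$ with positive probability on $\{s<T\}$. In the second case, these facts hold because $q$ and $\bar r/\bar k$ are the $k_0$-weighted means of $q^*$ and of the nonconstant variable $r_0/k_0$.

We can therefore fix $h\in(0,\delta]$ so small that

$$A=\Big\{s<T,\ \frac{r_s}{k_s}\le(1-h)\frac{\bar r}{\bar k}\Big\}$$

has positive probability. Define

$$x=\frac{h\,\mathbb E[\mathbf 1_Ak_s\mid\mathcal G]}{\bar k},\qquad Q_t=\frac{q}{1-x}\big(1-h\mathbf 1_A\mathbf 1\{t\ge s\}\big),\quad 0\le t<T.$$

Remaining cost is at most total cost, so $0\le x\le h$. Also $x>0$ with positive probability. The values $Q_t$ are determined by $\mathcal H_t$, are nonincreasing in $t$, and lie between $q(1-h)\ge\epsilon$ and $q/(1-h)\le1$. Hence $Q\in\mathcal Q_\epsilon$. Conditioning on $\mathcal G$ gives

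$$K(Q)=\mathbb E\Big[\frac q{1-x}\,(k_0-h\mathbf 1_Ak_s)\Big]=\mathbb E[q\bar k]=K(q).\tag{9}$$

The definition of $A$ gives $\frac h{1-h}\mathbb E[\mathbf 1_Ar_s\mid\mathcal G]\le x\bar r$, so

$$L(Q)=\mathbb E\Big[\frac{1-x}{q}\Big(r_0+\frac h{1-h}\mathbf 1_Ar_s\Big)\Big]\le\mathbb E\Big[(1-x)(1+x)\frac{\bar r}q\Big]=L(q)-\mathbb E\Big[\frac{x^2\bar r}{q}\Big]<L(q).\tag{10}$$

In the first case, $s\ge1$, so $Q$ is an early-stopping policy that beats $q^*$ at equal cost. This completes (a). In the second case, $s=0$, so $Q$ is a task-selection policy of cost $\bar B$. Then $L(q^*)\le L(Q)<L(q)$, which is (c). □
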